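\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assume}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\M}{\mathcal{M}^N}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Cn}{\mathcal{C}}

\title{A Short Convergence Proof for Adaptive Step Sizes\\ under Orthogonality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence theorem of Dai, Zhang and Zhou for
their adaptive step size strategy. We choose the radius that limits each step as a fixed
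function of the slope along the search direction. The energy then decreases whatever the
estimator decides, and the theorem follows from one chain of inequalities. We then apply the
argument to the radii of the original proof and to radii given by an explicit recursion.
\end{abstract}

\section{Introduction}
Minimization over orthonormal frames of a Hilbert space $V$,
\begin{equation}\label{problem}
\min_{U\in\M}E(U),\qquad \M=\{U\in V^N: U^TU=I_N\},
\end{equation}
arises in eigenvalue computations and in electronic structure calculations \cite{DLZZ,EAS}.

Line search methods for \eqref{problem} usually find their step sizes by backtracking, either
monotone \cite{AMS} or non-monotone \cite{ZH}, at the price of one orthogonalization per trial.
Dai, Zhang and Zhou \cite{DZZ} replaced the trials by a single test on a quadratic model, used
within a radius $\vartheta_n$. Their main result \cite[Theorem 3.6]{DZZ} states that, for
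suitable radii, the gradient vanishes at some iterate or tends to zero along a subsequence. The
strategy has since been carried over to Newton methods \cite{DZZ2} and to metallic
systems \cite{DGYZ}.

The simplest proof of this result that we know is the original one. It defines $\vartheta_n$
through the error of the quadratic model and appeals to a separate convergence theorem for
non-monotone line searches. The hypotheses of that theorem are checked by passing to nested
subsequences in three cases. The last case compares the retraction with the exponential map,
using a connecting geodesic, parallel transport and two distances on the Grassmann manifold.

In this paper, we compare the energy with its \emph{linear} model, and let $\vartheta_n$ depend
only on the slope along the search direction. The estimator and the non-monotone reference values
then drop out of the proof, together with the auxiliary theorem, the nested subsequences, the
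parallel transport and the distances. What remains is a uniform first order expansion
(Lemma~\ref{expansion}) and the inequality \eqref{chain}. When $\M$ is compact, the expansion is
just the uniform continuity of a derivative. In a general Hilbert space it follows from Taylor's
formula along one explicit curve.

The tools are classical. Controlling the decrease by a monotone function of the slope is the
sufficient decrease principle of Ortega and Rheinboldt \cite[Section 14.2]{OR}; see \cite{Ud} for
a Riemannian version. The closest argument is that of Boumal, Absil and Cartis
\cite[Lemma 4, Theorems 3 and 5]{BAC}, who treat gradient steps of restricted length through a
uniform quadratic bound along the retraction. The observation that the adaptive step size has
only three possible values is taken from \cite{DZZ}. No result of these works is assumed below.

We proceed as follows. Section~\ref{sec-pre} recalls the setting and the algorithm, and
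Section~\ref{sec-conv} contains the whole proof. Section~\ref{sec-app} applies it to two other
choices of radii, and Section~\ref{sec-cln} concludes. Appendix~\ref{app} shows that a uniformity
property of the retraction, used tacitly in \cite{DZZ} and explicitly here, cannot be omitted.

\section{Preliminary}\label{sec-pre}
\subsection{Setting}
Let $V$ be a real Hilbert space of any dimension. For $U=(u_1,\dots,u_N)$ and
$W=(w_1,\dots,w_N)$ in $V^N$, write $U^TW=(\langle u_i,w_j\rangle_V)_{i,j}$,
$\langle U,W\rangle=\operatorname{tr}(U^TW)$ and $\|U\|^2=\langle U,U\rangle$. Throughout, $E$ is
twice differentiable near $\M$, is bounded below on $\M$, and satisfies $E(UP)=E(U)$ for
$U\in\M$ and orthogonal $P\in\mathbb{R}^{N\times N}$. Thus $E$ is a function on the Grassmann
manifold. The tangent space, gradient and Hessian there are \cite{EAS}
\begin{gather*}
\T_U=\{D\in V^N: U^TD=0\},\qquad \nabla_GE(U)=(I-UU^T)\nabla E(U),\\
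\nabla_G^2E(U)[D]=(I-UU^T)\nabla^2E(U)[D]-DU^T\nabla E(U).
\end{gather*}
We abbreviate $\langle\nabla_G^2E(U)[D],D\rangle$ to $\nabla_G^2E(U)[D,D]$.

A retraction is a smooth map $(U,D)\mapsto\R_U(D)\in\M$, defined for $U\in\M$ and $D\in\T_U$, with
\begin{equation}\label{retraction}
\R_U(D)=U+D+o(\|D\|)\qquad\text{as }\|D\|\to0 .
\end{equation}
Here and below, $o(\cdot)$ and $O(\cdot)$ are \emph{uniform in $U$}.

\begin{remark}\label{uniform}
This is formula (2.9) of \cite{DZZ} in the sense in which it is used there: the limit in
\cite[(3.18)]{DZZ} is taken along varying base points, and $\M$ is treated as compact. If
$\dim V<\infty$, uniformity is automatic, even with remainder $O(\|D\|^2)$, because the set
$\{(U,D):\|D\|\le1\}$ is compact. The QR and polar retractions have this remainder in every
dimension, since both are of the form $(U+D)\bigl(I_N+O(\|D\|^2)\bigr)$. Without uniformity the
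convergence theorem is false (Proposition~\ref{counter}).
\end{remark}

\subsection{Adaptive step size line search method}
For an iterate $U_n$ and a descent direction $D_n\in\T_{U_n}$, put
\[
G_n=\nabla_GE(U_n),\qquad p_n=-\langle G_n,D_n\rangle>0,\qquad
s_n=\frac{p_n}{\|D_n\|},\qquad h_n=\nabla_G^2E(U_n)[D_n,D_n].
\]
We call $s_n$ the slope. Fix $\eta\in(0,1)$, $\alpha\in[0,1)$ and $t_{\min}>0$. The reference
values of \cite{ZH} start from $\Cn_0=E(U_0)$ and $Q_0=1$, and are updated by
\begin{equation}\label{reference}
Q_{n+1}=\alpha Q_n+1,\qquad \Cn_{n+1}=\bigl(\alpha Q_n\Cn_n+E(U_{n+1})\bigr)/Q_{n+1}.
\end{equation}
The estimator of \cite{DZZ} is
\[
\zeta_n(t)=\frac{\Cn_n-E(U_n)+tp_n-t^2h_n/2}{tp_n}.
\]

\begin{algo}[{\cite[Algorithms 4 and 5]{DZZ}}]\label{alg}
Start from $U_0\in\M$. For $n=0,1,\dots$, as long as $G_n\ne0$:
\begin{enumerate}
\item Choose a descent direction $D_n$, any initial guess $t_n^{\rm initial}$, and a radius
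$\vartheta_n>0$.
\item Set $t_n=\min\{\max\{t_n^{\rm initial},t_{\min}\},\ \vartheta_n/\|D_n\|\}$.
\item If $\zeta_n(t_n)<\eta$, replace $t_n$ by $\min\{p_n/h_n,\ \vartheta_n/\|D_n\|\}$ when
$h_n>0$, and by $\vartheta_n/\|D_n\|$ when $h_n\le0$.
\item Set $U_{n+1}=\R_{U_n}(t_nD_n)$.
\end{enumerate}
\end{algo}

As in the original proof, $\vartheta_n$ may depend on $U_n$ and $D_n$. The theorem has two
hypotheses.

\begin{assume}\label{hessian}
There is $\bar C>0$ with $\|\nabla_G^2E(U)[D]\|\le\bar C\|D\|$ for all $U\in\M$ and $D\in\T_U$.
\end{assume}

\begin{assume}\label{directions}
Unless the algorithm stops, there are $a,\delta,C>0$ such that, for infinitely many $n$, both
$p_n\ge\delta\|G_n\|^a$ and $\|D_n\|\le C$.
\end{assume}

The latter follows from condition (2.11) and Assumption 2.6 of \cite{DZZ}, which provide a
subsequence along which $p_n/\|G_n\|^a$ has a positive limit and $D_n$ is bounded.

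\section{Convergence of the adaptive step size strategy}\label{sec-conv}
We first show that the linear model is uniformly accurate.

\begin{lemma}\label{expansion}
Under Assumption~\ref{hessian},
\[
E(\R_U(D))=E(U)+\langle\nabla_GE(U),D\rangle+o(\|D\|).
\]
\end{lemma}

If $\dim V<\infty$, this is the mean value theorem: the gradient of $D\mapsto E(\R_U(D))$ equals
$\nabla_GE(U)$ at $D=0$ and is uniformly continuous on the compact set $\{(U,D):\|D\|\le1\}$.
The following proof is therefore needed only in infinite dimension.

\begin{proof}
Let $X\in\T_U$ have the singular value decomposition $X=ASB^T$, where the components of $A$
belonging to zero singular values are taken to be zero. Consider the curve (the geodesic of
\cite{EAS})
\[
\Gamma(t)=\Gamma_X(t)=\bigl(UB\cos(tS)+A\sin(tS)\bigr)B^T,\qquad \Gamma(0)=U,\quad\Gamma'(0)=X.
\]
Since $U^TA=0$, it satisfies $\Gamma^T\Gamma=I_N$, $\Gamma^T\Gamma'=0$,
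$(\Gamma')^T\Gamma'=X^TX$ and $\Gamma''=-\Gamma X^TX$. The chain rule gives
$(E\circ\Gamma)''=\nabla_G^2E(\Gamma)[\Gamma',\Gamma']$, so by Taylor's formula
\begin{equation}\label{taylor}
\bigl|E(\Gamma_X(1))-E(U)-\langle\nabla_GE(U),X\rangle\bigr|\le\tfrac12\bar C\|X\|^2 .
\end{equation}
If $X$ has a single nonzero component, of norm $\pi$, then $\Gamma_X(1)$ is $U$ with one sign
changed, and the two energies in \eqref{taylor} cancel. Hence every component of $\nabla_GE(U)$
has norm at most $\pi\bar C/2$.

Now let $W=\R_U(D)$ with $\|D\|$ small. By \eqref{retraction}, $U^TW=I_N+o(\|D\|)$, so
\[
Z=W(U^TW)^{-1}-U
\]
lies in $\T_U$ and equals $D+o(\|D\|)$. As in the usual formula for the Grassmann logarithm
(cf.\ \cite{AMS2}), write its singular value decomposition as $Z=A\tan(S)B^T$ with
$0\le S_{ii}<\pi/2$, and put $X=ASB^T$. Then $X=Z+O(\|Z\|^3)=D+o(\|D\|)$. The orthonormal frames
$\Gamma_X(1)=(U+Z)B\cos(S)B^T$ and $W$ span the same space, so they have the same energy. Since
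$\nabla_GE$ is bounded, \eqref{taylor} gives the claim.
\end{proof}

For $s>0$, let $\rho(s)$ be the largest $r\in(0,1]$ such that
\begin{equation}\label{rho}
E(\R_U(D))\le E(U)+\langle\nabla_GE(U),D\rangle+s\|D\|
\qquad\text{for all }U\in\M,\ D\in\T_U,\ \|D\|\le r .
\end{equation}
It exists by Lemma~\ref{expansion} and continuity in $D$, and it is nondecreasing in $s$. We can
now prove \cite[Theorem 3.6]{DZZ}.

\begin{theorem}\label{main}
Under Assumptions~\ref{hessian} and \ref{directions}, there are positive radii, namely
$\vartheta_n=\rho(s_n/2)$, for which Algorithm~\ref{alg} yields either $\nabla_GE(U_n)=0$ for
some $n$ or
\[
\liminf_{n\to\infty}\|\nabla_GE(U_n)\|=0 .
\]
\end{theorem}

\begin{proof}
Suppose not, so that $\|G_n\|\ge\varepsilon>0$ for all $n$. Since $h_n\le\bar C\|D_n\|^2$, steps 2
and 3 give, whatever the value of the estimator,
\begin{equation}\label{step}
\min\Bigl\{t_{\min},\ \frac{p_n}{\bar C\|D_n\|^2},\ \frac{\vartheta_n}{\|D_n\|}\Bigr\}
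\le t_n\le\frac{\vartheta_n}{\|D_n\|}.
\end{equation}
The upper bound lets us apply \eqref{rho} with $D=t_nD_n$ and $s=s_n/2$. Together with the lower
bound, this gives
\begin{equation}\label{chain}
2\bigl(E(U_n)-E(U_{n+1})\bigr)\ \ge\ t_np_n\ \ge\
\min\bigl\{t_{\min}p_n,\ s_n^2/\bar C,\ s_n\vartheta_n\bigr\}.
\end{equation}
So $E(U_n)$ decreases, and as it is bounded below, the left side tends to zero. But by
Assumption~\ref{directions}, infinitely many $n$ satisfy
\[
p_n\ge\delta\varepsilon^a,\qquad s_n\ge\sigma:=\delta\varepsilon^a/C,\qquad
\vartheta_n\ge\rho(\sigma/2)>0 .
\]
The right side of \eqref{chain} therefore does not tend to zero, a contradiction.
\end{proof}

\section{Applications to other choices of radii}\label{sec-app}
The proof of the theorem is complete, and this section only records two by-products. The bounds
\eqref{step}, and hence the second inequality in \eqref{chain}, hold for arbitrary radii. The same
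contradiction is thus reached whenever
\begin{equation}\label{criterion}
t_np_n\to0\quad\text{and}\quad \vartheta_n\ge\varphi(s_n)
\text{ for some positive nondecreasing function }\varphi .
\end{equation}

\subsection{The radii of the original proof}
Let $R_n(t)=E(\R_{U_n}(tD_n))-E(U_n)+tp_n-t^2h_n/2$ be the error of the quadratic model. The radii
used in \cite{DZZ}, under which the energy need not decrease, are
\[
\vartheta_n^*=\sup\{r:\ R_n(t)\le\eta tp_n/2\ \text{ for }0\le t\le r/\|D_n\|\}.
\]
They can be infinite only if $h_n>0$, because $E$ is bounded below, so $t_n$ is always finite.

\begin{corollary}
Theorem~\ref{main} also holds with $\vartheta_n=\vartheta_n^*$.
\end{corollary}

\begin{proof}
By \eqref{rho} and $|h_n|\le\bar C\|D_n\|^2$, we have
$\vartheta_n^*\ge\min\{\rho(\eta s_n/4),\ \eta s_n/(2\bar C)\}$. Assume inductively that
$E(U_n)\le\Cn_n$. A step size replaced in step 3 satisfies $t_nh_n\le p_n$, so
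$\zeta_n(t_n)\ge\min\{\eta,1/2\}$ in all cases. With $c=\min\{\eta,1-\eta\}/2$, we get
\[
\Cn_n-E(U_{n+1})=\zeta_n(t_n)t_np_n-R_n(t_n)\ge c\,t_np_n .
\]
Since $1\le Q_{n+1}\le1/(1-\alpha)$, \eqref{reference} gives
$E(U_{n+1})\le\Cn_{n+1}\le\Cn_n-(1-\alpha)c\,t_np_n$. Thus $\Cn_n$ decreases and is bounded below,
and \eqref{criterion} holds.
\end{proof}

\subsection{Computable radii}
Neither $\rho(s_n/2)$ nor $\vartheta_n^*$ is readily available in a computation, and the
concluding section of \cite{DZZ} raises the question of how to select the radii. A variant of the
update of Wu, Ward and Bottou \cite{WWB} gives a rule that needs no constant of the problem; see
\cite{GS} for related trust-region radii.

\begin{corollary}
Suppose that the remainder in \eqref{retraction} is $O(\|D\|^2)$, as in the cases of
Remark~\ref{uniform}. Then, for any $b_0>0$, Theorem~\ref{main} also holds with
\[
\vartheta_n=s_n/b_n,\qquad b_{n+1}=b_n+t_np_n .
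\]
\end{corollary}

\begin{proof}
The proof of Lemma~\ref{expansion} now gives the remainder $O(\|D\|^2)$, so
$\rho(s)\ge c\min\{1,s\}$ for some $c>0$. It also shows that $s_n\le\|G_n\|$ is bounded. If
$b_n\to\infty$, then $\vartheta_n\le\rho(s_n/2)$ for all large $n$. For these $n$ the first
inequality in \eqref{chain} holds and says that $b_n+2E(U_n)$ does not increase, which contradicts
$b_n\to\infty$. So $b_n$ increases to a finite limit $b$, and \eqref{criterion} holds with
$\varphi(s)=s/b$.
\end{proof}

\section{Concluding remarks}\label{sec-cln}
We have derived the convergence theorem of \cite{DZZ} from a first order expansion and the bounds
\eqref{step}. Nothing else about the step size enters the proof of Theorem~\ref{main}. It therefore
remains valid for any other acceptance test, and for any approximation of $h_n$ that is at most a
fixed multiple of $\|D_n\|^2$. Like the original proof, ours does not cover the constant radius used
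in the experiments of \cite{DZZ}, and we have not tested our radii numerically.

\appendix
\section{A remark on the uniformity of the retraction}\label{app}
This appendix is not used above. It shows that, in infinite dimension, \eqref{retraction} cannot be
read pointwise in $U$ in any proof of the theorem.

\begin{proposition}\label{counter}
Let $V=\ell^2$ and $N=1$. There are an energy satisfying Assumption~\ref{hessian}, a smooth map
$\R$ satisfying \eqref{retraction} at each fixed $U$, a starting point and a rule for choosing
descent directions with the following property. For every choice of positive step sizes,
$\|D_n\|=1$ and $\limsup p_n/\|G_n\|>0$, but $\inf_n\|G_n\|>0$.
\end{proposition}

\begin{proof}
Let $e_0,e_1,\dots$ be the standard basis, write $u_k=\langle u,e_k\rangle$, and take $E(u)=u_0^2$.
We use a standard type of smooth function that is unbounded on the unit sphere,
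\[
\lambda(u)=1+\sum_{k\ge1}(80u_k)^{2k}.
\]
It is smooth because, on a neighborhood of any point, $|80u_k|\le1/2$ for all large $k$. Put
\[
\R_u(D)=\frac{u+\tilde D}{\|u+\tilde D\|},\qquad
\tilde D=\frac{D}{\sqrt{1+\lambda(u)^2\|D\|^2}} .
\]
This map is smooth and satisfies \eqref{retraction} at each $u$. A step of any positive size along
a unit vector $D$ leads to $u\cos r+D\sin r$ for some $0<r\le1/\lambda(u)$.

We choose the directions in stages $k=1,2,\dots$. In stage $k$ the iterates have the form
\[
u=\sin x\;e_0+\cos x\,(\cos y\;w_k+\sin y\;e_{k+1}),
\]
where $w_k$ is a unit vector in the span of $e_1,\dots,e_k$ with $\langle w_k,e_k\rangle\ge1/2$.
We start with $w_1=e_1$ and $x=\pi/4$, and each stage begins at $y=0$. The unit vectors pointing
east and south are $v=-\sin y\,w_k+\cos y\,e_{k+1}$ and $z=-\partial u/\partial x$, and
$\nabla_GE(u)=-\sin(2x)z$. Let $\epsilon_k=100^{-k}$. While $y<\pi/4$, take the oblique direction
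$D=(1-\epsilon_k^2)^{1/2}v+\epsilon_kz$. Once $y\ge\pi/4$, take one step with $D=z$ and begin the
next stage with $w_{k+1}=\cos y\,w_k+\sin y\,e_{k+1}$.

We show by induction on the steps that
\begin{equation}\label{invariant}
|u_0-1/\sqrt2|\le0.06,\qquad 0\le y\le\pi/4+0.03 .
\end{equation}
At such a point $\cos x\ge0.6$ and $\cos y\ge1/2$. Hence $u_k\ge1/8$ and $r\le\epsilon_k\le0.01$.
After an oblique step, the new coordinates $x^+,y^+$ satisfy $\cos x^+\ge1/2$ and
\[
\cos x^+\sin(y^+-y)=(1-\epsilon_k^2)^{1/2}\sin r,
\]
so $r/2\le y^+-y\le3r$. The southward step leaves $y$ unchanged. This preserves the bound on $y$
and shows that the oblique steps of one stage have total length at most $2$. Each of them changes
$u_0$ by at most $r^2/2+\epsilon_kr\le2\epsilon_kr$, and the southward step changes it by at most
$\epsilon_k$. The total change of $u_0$ is thus at most $5\sum_k\epsilon_k<0.06$, which proves
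\eqref{invariant}.

By \eqref{invariant}, $x\in[\pi/6,\pi/3]$, so $\|G_n\|\ge\sqrt3/2$ and every $D_n$ is a unit
descent direction. If all stages end, then $p_n/\|G_n\|=1$ infinitely often. If stage $k$ never
ends, then $p_n/\|G_n\|=\epsilon_k$ for all large $n$.
\end{proof}

\end{document}
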